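\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}
\title{An Elementary Proof of Safety and of Convergence of Zeno-Free Solutions for Hybrid Navigation Among Disjoint Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Cheniouni, Berkane and Tayebi on hybrid feedback navigation among finitely many disjoint balls in $\mathbb{R}^n$, $n\geq2$. Their controller avoids one obstacle at a time, inside active regions that are kept clear of the other obstacles. The theorem asserts that the free space is forward invariant and that all Zeno-free solutions converge to the target. Our proof is organized around the length of the tangent from a point to a ball. Measured from the target, this length orders the obstacles, and the robot can only descend in that order. Measured from the robot, it removes the trigonometry from the avoidance direction and rules out endless switching at a single obstacle. The only external result used is Peano's existence theorem.
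\end{abstract}

\section{Introduction}
\subsection{Motivation}
No continuous time-invariant feedback can make a target globally asymptotically stable in a space punctured by spherical obstacles \cite{KR}. Hybrid feedback escapes this obstruction, but one must then show that the switching comes to an end. The controller of \cite{CBT} alternates between straight motion and a tangential maneuver directed at one of two virtual destinations. Its main guarantee, \cite[Theorem~1]{CBT}, is safety together with convergence of the Zeno-free solutions. The distance to the target may grow during a maneuver, and the robot may switch many times at the same obstacle. Our aim is a proof that handles both effects with very little computation.

\subsection{Related Work}
Avoidance by switching between two auxiliary destinations appears in \cite{BBD19} for one ball and in \cite{BBD22} for several ellipsoids. In the latter work, a separation condition on the obstacles bounds the number of maneuvers. In \cite{SPT23}, the switching rule makes a maneuver end closer to the target than it began, and in \cite{SPT24} a controller is modified in sphere worlds so that the distance to the target is monotone. These arguments rely on features of their respective designs.

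The tangential control law studied here was introduced in \cite{CBT23} and made hybrid, for one obstacle, in \cite{CBT24}. To our knowledge, the only proof for several obstacles is that of \cite{CBT}. It obtains invariance by verifying the hybrid basic conditions and a tangent cone condition, and then invoking \cite[Proposition~6.10]{GST}. For convergence, a trigonometric computation shows that each maneuver ends. A brief geometric argument then concludes that each obstacle is activated only once. This last claim does not hold for all Zeno-free solutions (see Remark~\ref{rem:repeat}), so it has to be replaced.

We keep three ingredients of \cite{CBT,CBT24}: the distance to the virtual destination as a Lyapunov function for one maneuver, the separating hyperplane that gives the sign of its derivative, and the case distinction on the boundary of the free space, which goes back to \cite{BBD22}. Sorting objects by the power of a viewpoint with respect to spheres, that is, by squared tangent length, is a classical way to show that a visibility relation is acyclic; see \cite{Ed}. What we add is that the closed-loop system respects this order.

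\subsection{Contributions and Organization of the Paper}
We prove both items of \cite[Theorem~1]{CBT} for the same controller, with its definitions read as in Remark~\ref{rem:reading}. The simplifications are the following.
\begin{itemize}
\item \textbf{One formula for the control}: Written in terms of the tangent length, the control yields four pointwise properties, each in a few lines. The rest of the proof uses nothing else about the avoidance law except its continuity.
\item \textbf{Invariance without viability theory}: We exhibit a jump or a flow from every state. Outer semicontinuity, tangent cones and general existence theorems for hybrid systems are not needed.
\item \textbf{A fixed order on the obstacles}: Passing from one obstacle to another strictly lowers the tangent length from the target. We never need to determine where a maneuver ends.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and describes the shadow of a ball. Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} recalls the controller and gives the results, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

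\section{Notations and Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm, $\angle(\cdot,\cdot)\in[0,\pi]$ for the angle between nonzero vectors, and $\mathcal{B}(c,r)$ for the closed ball with center $c$ and radius $r$, where $\mathcal{B}(c,\infty):=\mathbb{R}^n$. A set $\mathcal{D}$ has interior $\mathring{\mathcal{D}}$, boundary $\partial\mathcal{D}$ and closure $\overline{\mathcal{D}}$.

Let $\mathcal{O}=\mathcal{B}(c,r)$ with $0<r<\infty$. The \emph{tangent length} from a point $q\notin\mathring{\mathcal{O}}$ is
\[
\ell(q):=\sqrt{\|q-c\|^2-r^2}.
\]
For $y\notin\mathcal{O}$, the rays from $y$ that meet $\mathcal{O}$ form the \emph{enclosing cone}
\[
\mathcal{C}(y):=\{q\mid (c-y)^\top(q-y)\geq\ell(y)\|q-y\|\}\supset\mathcal{O}.
\]
Its part behind the ball is the \emph{shadow}
\[
\mathcal{S}(y):=\{q\in\mathcal{C}(y)\setminus(\mathring{\mathcal{O}}\cup\{y\})\mid (c-q)^\top(y-q)\geq0\}.
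\]

\begin{lemma}\label{lem:shadow}
Let $y\notin\mathcal{O}$ and $q\in\mathcal{C}(y)\setminus(\mathring{\mathcal{O}}\cup\{y\})$. Then:
\begin{itemize}
\item[i)] The point at distance $\ell(y)$ from $y$ on the ray from $y$ through $q$ belongs to $\mathcal{O}$.
\item[ii)] $q\in\mathcal{S}(y)$ if and only if $\|q-y\|\geq\ell(y)$. In particular, $\mathcal{S}(y)$ is closed.
\item[iii)] If $q\in\mathcal{S}(y)$, then $(c-q)^\top(y-q)\geq\ell(q)\|q-y\|$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:shadow}.
\end{proof}

Solutions of hybrid systems are understood as in \cite{GST}. They may flow in the flow set and jump from the jump set, and either is allowed where these sets overlap. A solution is \emph{maximal} if it has no proper extension, and \emph{complete} if its total flow time or its number of jumps is infinite. A complete solution is \emph{Zeno-free} if its total flow time is infinite. It then has finitely many jumps in each bounded time interval. As in \cite{CBT}, a set is \emph{forward invariant} if a solution starts at each of its points, and every maximal solution starting in it is complete and remains in it.

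\section{Problem Formulation}\label{sec:problem}
A robot with dynamics $\dot x=u$ moves in $\mathbb{R}^n$, $n\geq2$, among the obstacles $\mathcal{O}_k:=\mathcal{B}(c_k,r_k)$, $k\in\mathbb{I}:=\{1,\dots,b\}$. The free space is $\mathcal{X}:=\mathbb{R}^n\setminus\bigcup_{k}\mathring{\mathcal{O}}_k$.

\begin{assumption}\label{as:disjoint}
No two of the closed balls $\mathcal{O}_k$ intersect.
\end{assumption}

The target lies in $\mathring{\mathcal{X}}$, and we take it as the origin. We write $\ell_k$, $\mathcal{C}_k$ and $\mathcal{S}_k$ for the objects of Section~\ref{sec:prelim} attached to $\mathcal{O}_k$, and set
\[
L_k:=\ell_k(0)=\sqrt{\|c_k\|^2-r_k^2}>0.
\]
The task is to show that, under the controller below, every solution can be continued indefinitely in $\mathcal{X}$, and that $x\to0$ along the Zeno-free ones.

\section{Main Results}\label{sec:main}
\subsection{Control design}\label{sec:design}
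The design in this subsection is that of \cite[Section~IV-A]{CBT}. The state is $(x,k,m)\in\mathcal{K}:=\mathcal{X}\times\mathbb{I}\times\mathbb{M}$, where $k$ is the obstacle index and $\mathbb{M}:=\{-1,0,1\}$. Mode $m=0$ is \emph{motion-to-destination}, and modes $m=\pm1$ are \emph{obstacle-avoidance}. The target set is $\mathcal{A}:=\{0\}\times\mathbb{I}\times\mathbb{M}$.

\subsubsection{Sets definition}
The virtual destinations $x_k^{\pm1}$ lie on the surface of $\mathcal{C}_k(0)$, symmetrically about its axis, at a distance $e_k>0$ from the target. They are separated from $\mathcal{O}_k$ by the hyperplane tangent to $\mathcal{O}_k$ at its point nearest the target. Thus
\begin{equation}\label{eq:virtual}
L_ke_k=c_k^\top x_k^{\pm1}\leq\min_{z\in\mathcal{O}_k}c_k^\top z=\|c_k\|(\|c_k\|-r_k).
\end{equation}
The right-hand side is less than $L_k^2$, so $e_k<L_k$. Moreover $x_k^{\pm1}\notin\mathcal{O}_k$, because $\|x_k^{\pm1}-c_k\|^2-r_k^2=(L_k-e_k)^2$.

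With $x_k^0:=0$, the \emph{active regions} are
\[
\mathcal{A}_k^m:=\mathcal{X}\cap\mathcal{S}_k(x_k^m)\cap\mathcal{B}(c_k,r_k+\bar r_k^m),\quad m\in\mathbb{M}.
\]
The range $\bar r_k^m\in(0,\infty]$ is smaller than the gap $\|c_k-c_i\|-r_k-r_i$ to each other obstacle $\mathcal{O}_i$ that meets $\mathcal{S}_k(x_k^m)$. We use this rule only through its consequence
\begin{equation}\label{eq:clear}
\mathcal{A}_k^m\cap\mathcal{O}_i=\varnothing\quad\text{for all } i\neq k,\ m\in\mathbb{M}.
\end{equation}

\subsubsection{Motion-to-destination mode ($m=0$)}
The control is $u=-\gamma x$ with $\gamma>0$. For every value of $k$, the positions at which flow and jumps are allowed form, respectively, the sets
\[
\tilde{\mathcal{F}}_0:=\bigcap_{i\in\mathbb{I}}\overline{\mathcal{X}\setminus\mathcal{A}_i^0},\qquad
\tilde{\mathcal{J}}_0:=\bigcup_{i\in\mathbb{I}}\mathcal{A}_i^0.
\]

\subsubsection{Obstacle-avoidance mode ($m=\pm1$)}
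Put $y:=x_k^m$, $\nu:=(c_k-x)/\|c_k-x\|$, $\beta:=\angle(\nu,y-x)$ and $\theta:=\arcsin(r_k/\|c_k-x\|)$. The control is
\begin{align}
u&=\alpha\mu\kappa-(1-\alpha)\gamma x,\label{eq:u}\\
\kappa&:=\gamma(y-x)-\gamma\|y-x\|\frac{\sin(\theta-\beta)}{\sin\theta}\,\nu.\label{eq:kappa}
\end{align}
Here $\mu:=1+e_k\beta/(\theta\|y-x\|)$, and $\alpha$ is the number $(r_k+\bar r_k^0-\|x-c_k\|)/\epsilon$ truncated to $[0,1]$, for a finite $\epsilon$ with $0<\epsilon\leq\min_i\bar r_i^0$. All that matters below is that $\alpha$ and $\mu$ are continuous for $x\neq y$, with
\begin{equation}\label{eq:weights}
\mu\geq1,\qquad 0\leq\alpha\leq1,\qquad \alpha=1\ \text{on}\ \partial\mathcal{O}_k.
\end{equation}
Let $v_k^m:=c_k-x_k^m$ and $0<\varphi_k<\frac12\angle(v_k^1,v_k^{-1})$. (A second upper bound on $\varphi_k$ is imposed in \cite{CBT}; we do not need it.) Flow and jumps are allowed, respectively, in
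\begin{align*}
\mathcal{F}_k^m&:=\{x\in\mathcal{A}_k^m\mid\angle(x-c_k,v_k^m)\geq\varphi_k\},\\
\mathcal{J}_k^m&:=\overline{\mathcal{X}\setminus\mathcal{F}_k^m}.
\end{align*}

\subsubsection{Operation mode switching scheme}
Let $\mathcal{F}\subset\mathcal{K}$ and $\mathcal{J}\subset\mathcal{K}$ be the sets of states at which flow and jumps, respectively, have just been allowed. During flow, $\dot x=u$ and $(k,m)$ is constant. A jump leaves $x$ unchanged and acts by
\begin{equation}\label{eq:jump}
(k,\pm1)\mapsto(k,0),\qquad (k,0)\mapsto(i,m'),
\end{equation}
where $(i,m')\in\mathbb{I}\times\{-1,1\}$ is any pair with $x\in\mathcal{A}_i^0$ and $\angle(x-c_i,v_i^{m'})\geq\varphi_i$. We call a jump of the second kind an \emph{activation} of obstacle $i$. Since $2\varphi_i<\angle(v_i^1,v_i^{-1})$, the triangle inequality for angles provides a suitable $m'$ at every $x\in\mathcal{A}_i^0$. A jump is therefore possible from every state in $\mathcal{J}$.

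\begin{rem}\label{rem:reading}
We have made explicit three conventions on which the proof in \cite{CBT} also relies. First, the vertex $y$ is not part of its own shadow. Second, the mode $m'$ in \eqref{eq:jump} is computed for the new index $i$. Third, the range rule, which is written in \cite{CBT} for the target, applies to the active regions of the virtual destinations as well. The three ranges of an obstacle may be equal or different. The third convention cannot be dropped: a small ball placed inside $\mathcal{F}_k^{\pm1}$ but outside $\mathcal{C}_k(0)$ would block the flow at a state from which no jump is allowed.
\end{rem}

\subsection{Safety and stability analysis}
For $m=\pm1$, let $w$ be the component of $y-x$ orthogonal to $\nu$. Then $y-x=\|y-x\|\cos\beta\,\nu+w$ and $\|w\|=\|y-x\|\sin\beta$. Since $\sin(\theta-\beta)/\sin\theta=\cos\beta-\cot\theta\sin\beta$ and $\cot\theta=\ell_k(x)/r_k$, the law \eqref{eq:kappa} becomes
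\begin{equation}\label{eq:key}
\kappa=\gamma\Bigl(w+\frac{\|w\|\,\ell_k(x)}{r_k}\,\nu\Bigr).
\end{equation}
The next lemma lists what we need from this formula.

\begin{lemma}\label{lem:velocity}
Let $(x,k,m)\in\mathcal{F}$. Then:
\begin{itemize}
\item[i)] If $m\neq0$, then $(x-x_k^m)^\top u<0$. If also $x\in\partial\mathcal{O}_k$, then $u$ is tangent to $\partial\mathcal{O}_k$.
\item[ii)] If $x\notin\mathcal{O}_k$, then $u$ is a nonnegative combination of $-x$ and $z-x$ for some $z\in\mathcal{O}_k$.
\item[iii)] If $x\in\mathcal{C}_k(0)$ and $\|x\|=L_k$, then $x^\top u<0$.
\item[iv)] If $x\in\mathcal{S}_k(0)$ and $\|x\|\leq R$, then $(x-c_k)^\top u\leq-\sigma\ell_k(x)$, where $\sigma>0$ depends on $R$ but not on the state.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:velocity}.
\end{proof}

We can now state the result of \cite[Theorem~1]{CBT}.

\begin{theorem}\label{thm:main}
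Under Assumption~\ref{as:disjoint}, the closed-loop system of Section~\ref{sec:design}, whose active regions satisfy \eqref{eq:clear}, has the following properties:
\begin{itemize}
\item[i)] $\mathcal{K}$ is forward invariant.
\item[ii)] Every Zeno-free solution converges to $\mathcal{A}$. More precisely, it jumps finitely many times and then obeys $\dot x=-\gamma x$ forever.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The idea behind item ii) is as follows. After obstacle $k$ is activated, the robot cannot leave the convex cone $\mathcal{C}_k(0)$, and within this cone it can cross the sphere $\|x\|=L_k$ only inward. Outside that sphere it stays in $\mathcal{A}_k^0$, where no obstacle $i\neq k$ with $L_i\geq L_k$ can be activated. Inside it, only obstacles with $L_i<L_k$ cast a shadow. Finally, the robot cannot switch forever outside the sphere, because it would land on $\partial\mathcal{O}_k$ in finite time and slide out of the jump set.

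\begin{rem}
The set $\mathcal{A}$ is also stable. None of the closed sets $\mathcal{A}_k^m$ contains the origin: this holds by definition for $m=0$, and follows from $(c_k-x_k^m)^\top(0-x_k^m)=e_k^2-L_ke_k<0$ for $m=\pm1$. Near the origin, the only possible flow is therefore $\dot x=-\gamma x$.
\end{rem}

\begin{rem}\label{rem:repeat}
The number of jumps in item ii) has no uniform bound. Take a single obstacle and $m=\pm1$. The line through $0$ and $x_k^m$ is tangent to $\mathcal{O}_k$. Let $x$ lie on it, slightly beyond the point of contact. Then $x$ is on the lateral boundary of both $\mathcal{A}_k^0$ and $\mathcal{A}_k^m$, and
\[
\angle(x-c_k,v_k^m)>\angle(c_k,v_k^m)=\tfrac12\angle(v_k^1,v_k^{-1})>\varphi_k.
\]
Hence $(x,k,0)$ and $(x,k,m)$ both lie in $\mathcal{F}\cap\mathcal{J}$. As $\beta=\theta$, both modes move the robot along the line. A solution can thus alternate between them any finite number of times before going straight to the target, so the single activation asserted in \cite[Lemma~5, Appendix~B]{CBT} can fail. A solution can also jump forever at $x$, so item ii) must be restricted to Zeno-free solutions.
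\end{rem}

\section{Conclusion}\label{sec:concl}
For disjoint balls and active regions clear of other obstacles, the safety and convergence theorem of \cite{CBT} follows from one lemma on shadows and four pointwise properties of the control. The continuity and local optimality results of \cite{CBT} are separate statements and were not considered here. The order by tangent length is specific to balls, and an extension to other convex obstacles would need a substitute for it.

\appendix
\subsection{Proof of Lemma \ref{lem:shadow}}\label{app:shadow}
Let $d:=\|q-y\|$ and $a:=(q-y)/d$. Since $(c-y)^\top a\geq\ell(y)>0$, the quadratic
\[
\|y+sa-c\|^2-r^2=s^2-2s\,(c-y)^\top a+\ell(y)^2
\]
has real roots $0<s_1\leq s_2$. Their geometric mean $\ell(y)$ lies in $[s_1,s_2]$, which proves i). Their arithmetic mean is $(c-y)^\top a$, so
\[
(c-q)^\top(y-q)=d\Bigl(d-\frac{s_1+s_2}{2}\Bigr).
\]
As $q\notin\mathring{\mathcal{O}}$, either $d\geq s_2$, or $d\leq s_1$ and $d<s_2$. In the first case $d$ is at least as large as both means, and in the second it is smaller than both. This proves ii). Item iii) is the inequality between the arithmetic and geometric means of $d-s_1\geq0$ and $d-s_2\geq0$, whose product is $\ell(q)^2$.

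\subsection{Proof of Lemma \ref{lem:velocity}}\label{app:velocity}
We drop the index $k$ and write $\ell:=\ell(x)$, $\rho:=\|c-x\|$ and $v:=c-y$. Mode $0$ is included in \eqref{eq:u} by setting $\alpha=0$ and omitting the first term.

\textbf{Item i):} We first check that $w\neq0$. Otherwise $x=y+sv$ for some $s$. Then $x\in\mathcal{S}(y)$ forces $s>1$, so that $\angle(x-c,v)=0<\varphi$, which is excluded in $\mathcal{F}_k^m$.

Since $\nu^\top(y-x)\geq0$ on $\mathcal{S}(y)$, formula \eqref{eq:key} gives $(y-x)^\top\kappa\geq\gamma\|w\|^2$. By Lemma~\ref{lem:shadow}~i), $x-y$ is a positive multiple of $z-y$ for some $z\in\mathcal{O}$, so $c^\top(x-y)\geq0$ by \eqref{eq:virtual}. With Lemma~\ref{lem:shadow}~iii), this yields
\[
-(y-x)^\top x=(y-x)^\top(c-x)+c^\top(x-y)\geq\ell\,\|x-y\|.
\]
Therefore
\[
(y-x)^\top u\geq\gamma\bigl(\alpha\|w\|^2+(1-\alpha)\,\ell\,\|x-y\|\bigr).
\]
This is positive, because $\alpha=1$ when $\ell=0$. On $\partial\mathcal{O}$, \eqref{eq:weights} and \eqref{eq:key} give $u=\gamma\mu w$, which is orthogonal to $\nu$.

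\textbf{Item ii):} The claim is trivial for $m=0$. For $m\neq0$, let
\[
z:=x+\frac{\ell}{\rho}\Bigl(\ell\nu+r\frac{w}{\|w\|}\Bigr)
=c+\frac{r}{\rho}\Bigl(\ell\frac{w}{\|w\|}-r\nu\Bigr).
\]
The second expression shows that $\|z-c\|=r$, as $\rho^2=\ell^2+r^2$. The first, together with \eqref{eq:key} and $\ell>0$, shows that $\kappa$ is a positive multiple of $z-x$.

\textbf{Item iii):} The claim is trivial for $m=0$, so let $m\neq0$. Expanding $\|q-c\|^2=r^2$ gives
\begin{equation}\label{eq:sphere}
(q-c)^\top q=\tfrac12(\|q\|^2-L^2)\quad\text{for all }q\in\partial\mathcal{O}.
\end{equation}
By Lemma~\ref{lem:shadow}~i), $x\in\mathcal{O}\cap\mathcal{X}=\partial\mathcal{O}$. Hence $u=\gamma\mu w$, and $\nu^\top x=0$ by \eqref{eq:sphere}. It follows that $x^\top w=x^\top(y-x)\leq Le-L^2<0$.

\textbf{Item iv):} Lemma~\ref{lem:shadow}~ii) and iii) give $(x-c)^\top x\geq L\ell$. For $m\neq0$, formula \eqref{eq:key} gives $(c-x)^\top\kappa=\gamma\rho\|w\|\ell/r\geq\gamma\|w\|\ell$. Thus
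\[
(c-x)^\top u\geq\gamma\bigl(\alpha\|w\|+(1-\alpha)L\bigr)\,\ell.
\]
The continuous positive function $\|w\|$ is bounded away from zero on each of the finitely many compact sets $\mathcal{F}_k^{\pm1}\cap\mathcal{B}(0,R)$, which proves the claim.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
By their definitions and Lemma~\ref{lem:shadow}~ii), $\mathcal{F}$ and $\mathcal{J}$ are closed and $\mathcal{F}\cup\mathcal{J}=\mathcal{K}$. The control is continuous on $\mathcal{F}$. Along a solution, $x$ is thus a continuous function of the time $t$, of class $C^1$ on each interval of flow.

Let $h:\mathbb{R}^n\to\mathbb{R}$ be convex, smooth away from $0$, and nonpositive on $\mathcal{O}_k\cup\{0\}$. Wherever $h(x)>0$, we have
\[
\nabla h(x)^\top(q-x)\leq h(q)-h(x)<0\quad\text{for all }q\in\mathcal{O}_k\cup\{0\},
\]
and hence $\nabla h(x)^\top u\leq0$ by Lemma~\ref{lem:velocity}~ii). So a solution cannot leave $\{h\leq0\}$ while its index is $k$. We apply this to $h(x)=\|x\|-R$, where $\mathcal{B}(0,R)$ contains the initial position and all the obstacles, and to $h(x)=L_k\|x\|-c_k^\top x$. This gives:
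\begin{itemize}
\item[(a)] Every solution is bounded, and $x$ cannot leave $\mathcal{C}_k(0)$ while the index is $k$.
\end{itemize}

\textbf{Item i):} Neither flows nor jumps leave $\mathcal{K}$, and a jump is possible from every state in $\mathcal{J}$. Now let $(x,k,m)\in\mathcal{K}\setminus\mathcal{J}$. This set is open in $\mathcal{K}$ and contained in $\mathcal{F}$. A flow therefore starts at this state if $\dot x=u$ has a local solution that stays in $\mathcal{X}$. There are three cases.
\begin{itemize}
\item If $x\in\mathring{\mathcal{X}}$, apply Peano's theorem, by which a continuous vector field has a local integral curve through each point.
\item If $x\in\partial\mathcal{O}_i$ and $m=0$, then $x\notin\mathcal{A}_i^0$ means that $(x-c_i)^\top u>0$. The straight motion leaves $\mathcal{O}_i$.
\item If $x\in\partial\mathcal{O}_i$ and $m\neq0$, then $i=k$ by \eqref{eq:clear}. By Lemma~\ref{lem:velocity}~i), $u$ is tangent to $\partial\mathcal{O}_k$ near $x$. Apply Peano's theorem in a chart of this sphere.
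\end{itemize}
In the last two cases, Assumption~\ref{as:disjoint} keeps the path away from the other obstacles for a short time. So a jump or a flow starts at every state of $\mathcal{K}$.

A solution that is not complete has a last interval of flow, of finite and possibly zero length. By (a), $u$ is bounded on it, so the state has a limit in $\mathcal{K}$ at its right end. The solution can be continued from that limit and is not maximal. This proves item i).

\textbf{Item ii):} Fix a Zeno-free solution.

\emph{Step 1: Motion after an activation.} Suppose that obstacle $k$ is activated at time $t_0$, and follow the solution for as long as its index remains $k$. By (a), $x\in\mathcal{C}_k(0)$. By Lemma~\ref{lem:velocity}~iii), the one-sided time derivatives of $\|x\|$ are negative whenever $\|x\|=L_k$. Hence:
\begin{itemize}
\item[(b)] Once $\|x\|\leq L_k$, we have $\|x\|<L_k$ at all later times.
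\end{itemize}
If $\|x(t)\|\geq L_k$, then (b) and Lemma~\ref{lem:shadow}~ii) give $x\in\mathcal{S}_k(0)$ on all of $[t_0,t]$. By Lemma~\ref{lem:velocity}~iv), $\|x-c_k\|$ has not increased on that interval. Since $x(t_0)\in\mathcal{A}_k^0$, we obtain:
\begin{itemize}
\item[(c)] If $\|x\|\geq L_k$, then $x\in\mathcal{A}_k^0$.
\end{itemize}

\emph{Step 2: If the index next changes to $i\neq k$, then $L_i<L_k$.} The change occurs at a point $x\in\mathcal{C}_k(0)\cap\mathcal{A}_i^0$, and $\|x\|\geq L_i$ by Lemma~\ref{lem:shadow}~ii). Suppose that $L_i\geq L_k$. Then $x\in\mathcal{A}_k^0$ by (c). With $a:=x/\|x\|$, Lemma~\ref{lem:shadow}~i) gives $L_ka\in\mathcal{O}_k$ and $L_ia\in\mathcal{O}_i$. As $x\in\mathcal{X}$, there is $s\in[L_i,\|x\|]$ with $sa\in\partial\mathcal{O}_i\subset\mathcal{X}$. This point belongs to $\mathcal{S}_k(0)$ by Lemma~\ref{lem:shadow}~ii). It also belongs to $\mathcal{B}(c_k,r_k+\bar r_k^0)$, since it lies between $L_ka$ and $x$. So $sa\in\mathcal{A}_k^0\cap\mathcal{O}_i$, contrary to \eqref{eq:clear}.

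\emph{Step 3: There are finitely many jumps.} Suppose not. Every second jump is an activation. By Step~2, from some activation onward the index is a constant $k$, and obstacle $k$ is activated at arbitrarily late times. Each such activation requires $\|x\|\geq L_k$. By (b) and (c), we then have $\|x\|>L_k$ and $x\in\mathcal{S}_k(0)$ throughout. By (a) and Lemma~\ref{lem:velocity}~iv), in all modes,
\[
\frac{d}{dt}\,\ell_k(x)^2=2(x-c_k)^\top u\leq-2\sigma\ell_k(x).
\]
So $\ell_k(x)$ decreases at a rate of at least $\sigma$ while it is positive, and $x$ remains on $\partial\mathcal{O}_k$ after a finite time.

Take a later interval of flow of positive length. It ends with a jump, at a position $p\in\partial\mathcal{O}_k$. Its mode $m$ is nonzero, because a sphere contains no segment. Write $y:=x_k^m$ and $v:=v_k^m$. On this interval,
\[
\|x-y\|^2=r_k^2+\|v\|^2+2r_k\|v\|\cos\angle(x-c_k,v)
\]
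strictly decreases by Lemma~\ref{lem:velocity}~i). Hence $\angle(p-c_k,v)>\varphi_k$.

Next, Lemma~\ref{lem:shadow}~i) gives $y=\lambda z$ with $z\in\mathcal{O}_k$ and $\lambda=e_k/L_k\in(0,1)$. Therefore
\begin{multline*}
(c_k-p)^\top(y-p)=\lambda\,(c_k-p)^\top(z-p)\\
+(1-\lambda)(p-c_k)^\top p>0.
\end{multline*}
Indeed, the first term is nonnegative because $\mathcal{O}_k$ lies on one side of its tangent hyperplane at $p$, and the second is positive by \eqref{eq:sphere} and $\|p\|>L_k$. In particular, the segment from $p$ to $y$ enters $\mathring{\mathcal{O}}_k$, so $p$ is interior to the cone $\mathcal{C}_k(y)$. Also $\|p-c_k\|<r_k+\bar r_k^m$. Every condition defining $\mathcal{F}_k^m$ thus holds on a neighborhood of $p$ in $\mathcal{X}$. So $p\notin\mathcal{J}_k^m$, and the jump at $p$ is impossible.

\emph{Step 4: The final mode is $0$.} By Step~3, the solution eventually flows forever with $(k,m)$ fixed. If $m\neq0$, then by (a) it stays in a compact subset of $\mathcal{F}_k^m$. There, by Lemma~\ref{lem:velocity}~i), the derivative of $\|x-x_k^m\|^2$ is bounded above by a negative constant, which cannot last forever. Hence $m=0$, $\dot x=-\gamma x$, and $x\to0$. This proves item ii).

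\end{document}
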